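\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\A{{\bf A}}
\def\bH{{\bf H}}
\def\0{{\bf 0}}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\bu{{\bf u}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\Tr{{\rm T}}
\def\K{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The greatest improvement $k$-pivot simplex algorithm and a sharp
threshold for its iteration numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many variables must enter the basis together
before a greedy simplex method needs only polynomially many iterations.
The algorithm considered chooses the $k$ entering variables that give the
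greatest cost reduction. For linear programs with $m$ equations and $n$
variables, the answer is $\kappa=m(n-m)/n$. The algorithm stops within
$4n$ iterations if $k\ge\kappa$, and within $2+2/\epsilon$ iterations if
$k\ge(1+\epsilon)\kappa$. For every $k\le(1-\epsilon)\kappa$, with $m/n$
bounded away from $0$ and $1$, there are non-degenerate problems on which
it needs $2^{n^{c}}$ iterations for a constant $c>0$. In terms of $n$
alone, the threshold is one quarter of the variables. These problems have
very large coefficients. For $k$ proportional to $n$ and at most
$(1/6-\epsilon)n$, we also obtain $2^{\Omega(n)}$ iterations with data of
polynomial length.
\end{abstract}

{\bf Keywords:} Multiple pivots, greatest improvement rule, simplex method,
linear programming, Johnson bound.

{\bf MSC classification:} 90C05 90C49.

\section{Introduction}

The simplex method exchanges one basic variable in each iteration. Klee and
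Minty \cite{km72} showed that Dantzig's rule can need exponentially many
exchanges. Jeroslow \cite{jeroslow73} proved the same for the greatest
improvement rule, which examines all adjacent vertices and moves to the
best one. Amenta and Ziegler \cite{az99} explained these examples as
deformed products. Recent lower bounds cover whole families of
single-pivot rules \cite{black24}, including rules that combine greatest
improvement with other criteria \cite{dlmm25}.

One response to these examples is to enlarge the step. In the double-pivot
algorithms of Vitor and Easton \cite{ve18} and Yang \cite{yang19}, two
variables are selected and the resulting two-dimensional problem is solved
exactly; see also \cite{yv21}. Yang's algorithm solves three Klee-Minty
variants in one iteration. He pointed out that more variables could be
selected at a higher cost per iteration, and he hoped that such look-ahead
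would lead to a strongly polynomial method. This raises a question that
does not seem to have been asked: \emph{how many entering variables are
enough?}

In this paper, we answer the question for the greatest improvement rule.
In each iteration, the algorithm considers every set of $k$ non-basic
variables and uses the set that reduces the cost the most. For a problem
in standard form with $m$ equations and $n$ variables, let
\begin{equation}
\kappa=\frac{m(n-m)}{n}.
\label{kappa}
\end{equation}
We show that the worst-case iteration number is bounded by a constant for
$k\ge(1+\epsilon)\kappa$ and is at most linear for $k\ge\kappa$. When $m/n$
is bounded away from $0$ and $1$, it is at least $2^{n^c}$ for every
$k\le(1-\epsilon)\kappa$. For example, if $n=2m$ as in the tests of
\cite{yang19}, it is enough to exchange half of the basis at a time, and it
is not enough to exchange $49\%$ of it. We know of no published lower bound
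for this algorithm with $k\ge2$. The closest result for large steps is due
to Schurr and Szab\'o \cite{ss05}. They showed that jumping to the best
vertex of the face spanned by all improving edges can take exponentially
many steps on abstract cubes, which need not come from linear programs.

The upper bound is short. Every second iterate is a word of a
constant-weight code, so the argument of Plotkin and Johnson
\cite{johnson62} applies. Long paths without short cuts are also familiar
from circuit codes \cite{klee67} and local search \cite{hgd94}. The main
work is to make a \emph{linear program} follow such a path. The obstacle is
convexity: a tiny move toward a much better vertex may gain more than the
intended step and need fewer entering variables. We build a ratchet that
prevents the algorithm from skipping a step, and a block of variables that
makes every sufficiently good move about equally expensive. The
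construction borrows Spielman's codes \cite{spielman96}, polygon folding
\cite{bn01,kp11}, products of constraints \cite{sa90}, and min-wise hashing
\cite{broder97}. As in the interior-point lower bound of \cite{abgj18}, the
examples near the threshold use coefficients of exponential length.

Vectors and matrices are written in bold font, and $\1_V$ is the incidence
vector of a set $V$. Section 2 states the algorithm. Section 3 proves the
upper bound and a lower bound for small $k$. Section 4 constructs the
worst-case problems for large $k$ and proves the main result, Theorem
\ref{main}. Section 5 concludes the paper.

\section{The algorithm}

We study the problem
\begin{equation}
\min\ \c^{\Tr}\x \quad \mbox{subject to} \quad \A\x=\b,\quad \x\ge\0,
\label{LP}
\end{equation}
where $\A\in\R^{m\times n}$ and $0<m<n$, under the following assumptions:
\begin{itemize}
\item[1.] The rows of $\A$ are linearly independent.
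\item[2.] The minimum is attained, and a feasible basis $B^0$ is given.
\item[3.] Every basic feasible solution is non-degenerate.
\end{itemize}
The \emph{distance} between bases $B$ and $B'$ is $|B'\setminus B|$. Let
$B$ be a feasible basis with reduced cost vector $\bar\c$. For a set $J$ of
non-basic indexes, consider the subproblem
\begin{equation}
\min\ \bar\c_J^{\Tr}\x_J \quad \mbox{subject to} \quad
\A_B^{-1}\A_J\x_J\le\A_B^{-1}\b,\quad \x_J\ge\0 .
\label{sub}
\end{equation}

\begin{algorithm}\label{alg} {\ }\\
Data: $\A$, $\b$, $\c$, a feasible basis $B^0$, and an integer $k\ge1$.
Set $t=0$.
\begin{itemize}
\item[] While $B^t$ is not optimal
\begin{itemize}
\item[+] Solve (\ref{sub}) at $B^t$ for every $J$ with $|J|\le k$.
\item[+] Choose a subproblem with the least optimal value, and let
$B^{t+1}$ be the basis of one of its optimal vertices.
\item[+] $t\Leftarrow t+1$.
\end{itemize}
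\item[] end (while)
\end{itemize}
\end{algorithm}

The vertices of (\ref{sub}) correspond to the feasible bases contained in
$B\cup J$. Therefore, \emph{$B^{t+1}$ is a best feasible basis within
distance $k$ of $B^t$}. All our bounds hold however ties are broken.

\begin{remark}
For $k=1$, this is the rule studied by Jeroslow. For $k=2$, it gains at
least as much from any given basis as the algorithms of
\cite{ve18,yang19}. Unlike those algorithms, it may select a variable with
a non-negative reduced cost, since that variable may become useful after
the others have entered. We count iterations only. An iteration with large
$k$ is expensive.
\end{remark}

\begin{remark}\label{pad}
We can increase $m$ by adding a new variable with the equation $x=1$, and
increase $n-m$ by adding a zero column of zero cost. Neither operation
affects the algorithm. In a lower bound, it therefore suffices to use at
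most $m$ equations and at most $n-m$ non-basic variables. We write our
examples as maximization problems.
\end{remark}

\section{Bounds of the iteration numbers}

We begin with the upper bound.

\begin{lemma}\label{far}
If $s\ge t+2$, the iterates of Algorithm \ref{alg} satisfy
$|B^s\setminus B^t|\ge k+1$.
\end{lemma}
\begin{proof}
By Assumption 3, each iteration strictly reduces the cost. Hence $B^s$ is
better than $B^{t+1}$, which is best within distance $k$ of $B^t$.
\end{proof}

\begin{theorem}\label{upper}
If $k+1\ge\kappa$, Algorithm \ref{alg} stops within $4n$ iterations. If
$k+1>\kappa$, it also stops within $2(k+1)/(k+1-\kappa)$ iterations.
\end{theorem}
\begin{proof}
For a basis $B$, let $\bu_B=\1_B-(m/n)\1$. Then
$\bu_B^{\Tr}\bu_{B'}=\kappa-|B'\setminus B|$. Suppose that $M$ iterates
have an even index, so that there are fewer than $2M$ iterations. By Lemma
\ref{far}, their vectors have pairwise inner products at most
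$\kappa-k-1\le0$. At most $2n$ nonzero vectors in $\R^n$ can have pairwise
non-positive inner products \cite{rankin55}, which gives the first bound.
The squared norm of their sum gives
\[
0\le M\kappa-M(M-1)(k+1-\kappa).
\]
If $k+1>\kappa$, this says that $M\le(k+1)/(k+1-\kappa)$.
\end{proof}

\begin{corollary}
If $k\ge(1+\epsilon)\kappa$, the algorithm stops within $2+2/\epsilon$
iterations. If $k\ge n/4$, it stops within $4n$ iterations, whatever $m$ is.
\end{corollary}

For small $k$, a lower bound follows by subdividing the edges of a
Klee-Minty cube. We use Jeroslow's idea \cite{jeroslow73,az99} of hiding
each large gain behind very small ones.

\begin{lemma}\label{small}
For all $k,h\ge1$, there is a problem with $3kh$ equations, $6kh$
variables, and data of polynomial length, on which Algorithm \ref{alg}
takes $3(2^h-1)$ iterations.
\end{lemma}
\begin{proof}
For $1\le i\le h$, let $a_{i0}=0$. Let $a_{i,j+1}-a_{ij}$ be $(5k)^i$ if
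$k\le j<2k$ and $(2k)^{-i}$ otherwise. Put $y_0=0$, and let
$f_{ij}=a_{ij}+y_{i-1}$ for $j<2k$ and $f_{ij}=a_{ij}-y_{i-1}$ for
$j\ge2k$. We maximize $y_h$ subject to
\[
y_i-f_{ij}=p_{ij}-q_{ij},\qquad p_{ij},q_{ij}\ge0
\qquad(1\le i\le h,\ 0\le j\le3k),
\]
where $q_{i0}$ and $p_{i,3k}$ are omitted. Eliminating each $y_i$ by the
equation with $j=0$ gives the stated size.

By induction, $0\le y_i\le a_{i,3k}\le2k(5k)^i$, so $2y_{i-1}<(5k)^i$.
It follows that $f_{i0}<\dots<f_{i,3k}$. Moreover, for $k\le j<2k$, every
possible value of $f_{i,j+1}$ exceeds every possible value of $f_{ij}$.
At most $3k$ of the variables $p_{ij},q_{ij}$ of level $i$ can vanish, and
equality requires $y_i=f_{ij}$ for some $j=j_i$. Hence the basic feasible
solutions are non-degenerate and correspond to the points
$(j_1,\dots,j_h)$ of the grid $\{0,\dots,3k\}^h$. The basic variables are
$p_{ij}$ for $j<j_i$ and $q_{ij}$ for $j>j_i$. Thus the distance between
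bases is the $\ell_1$ distance in the grid.

We claim that $y_h$ has a unique minimizer and a unique maximizer on the
grid, and that the algorithm goes from either one to the other in
$3(2^h-1)$ iterations under the corresponding objective. We also claim that
in each iteration the best point is unique and at distance exactly $k$.
This is trivial for $h=0$.

Start at the minimizer, where $j_h=0$ and $y_{h-1}$ is minimal. Distinct
grid values of $y_{h-1}$ differ by at least $(2k)^{1-h}$, whereas changing
$j_h$ gains at most $k(2k)^{-h}$. So the algorithm first follows the path
that maximizes $y_{h-1}$, using all $k$ entering variables each time. It
then moves to $j_h=k$, and next to $j_h=2k$. From there, decreasing $j_h$
is a loss and increasing it gains at most $k(2k)^{-h}$. So the algorithm
follows the path that minimizes $y_{h-1}$, and finally moves to $j_h=3k$,
the unique maximizer. In the reverse direction, the same comparisons show
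that it maximizes $y_{h-1}$ at $j_h=3k$, moves to $2k$ and to $k$,
minimizes $y_{h-1}$, and moves to $0$. Both runs take
$2\cdot3(2^{h-1}-1)+3$ iterations.
\end{proof}

\begin{remark}
Lemma \ref{small} gives about $2^{n/(6k)}$ iterations. This is only a
constant when $k$ is proportional to $n$, so a different construction is
needed there.
\end{remark}

\section{Worst-case problems for many entering variables}

The problems have three parts. A small \emph{counter} has $2^h$ states and
carries the objective. A \emph{ratchet} allows one step of the counter for
about $M$ entering variables, and charges considerably more for a greater
gain. A \emph{ballast} contains almost all the variables and charges almost
the same amount in both cases.

\subsection{The counter}

We use the following standard consequence of the expansion of random
regular bipartite graphs \cite{ss96}. There are absolute constants
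$\delta\in(0,1)$ and $D$ with this property: for every power of two
$N\ge2$, there are $N/2$ subsets of $\{1,\dots,N\}$, each of size at most
$D$, such that every set $E$ with $|E|\le\delta N$ is met in exactly one
element by at least $|E|$ of them. Let $\Pi_N$ map a string of $N$ bits to
its $N/2$ sums modulo $2$ over these subsets.

Let $h$ be a power of two and $L=4h$. Following Spielman
\cite{spielman96}, we define a code $C_h:\{0,1\}^h\to\{0,1\}^L$ by
$C_1(a)=(a,a,a,a)$ and
\[
C_h(a)=(a,\ b,\ \Pi_{2h}b),\qquad\mbox{where } b=C_{h/2}(\Pi_ha).
\]
Every bit after the message $a$ is a sum of at most $D$ earlier bits. We
call such a bit together with its summands a \emph{gate}. A bit can be
\emph{deduced} if it is a function of the known bits in a gate containing
it. It then becomes known.

\begin{lemma}\label{code}
If all but at most $\delta h$ bits of a codeword are known, the others can
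be deduced one after another.
\end{lemma}
\begin{proof}
Suppose that deduction stops with a set $E$ of unknown bits, so that no
gate contains exactly one bit of $E$. We show by induction that
$|E|\le\delta h$ forces $E=\emptyset$. This is clear for $h=1$. Otherwise,
split $E$ into $E_1,E_2,E_3$ according to the three parts of the codeword.
At least $|E_2|$ gates of $\Pi_{2h}$ meet $E_2$ exactly once, and their
outputs must lie in $E_3$. Hence $|E_2|\le|E|/2\le\delta h/2$, and $E_2$ is
empty by induction. The gates of $\Pi_h$ now show that $E_1$ is empty, and
those of $\Pi_{2h}$ show that $E_3$ is empty.
\end{proof}

We will read codewords through short lists of positions, as in
\cite{abnnr92}.

\begin{lemma}\label{lists}
For every $\beta\in(0,1)$, there is an $\ell=\ell(\beta)$ with the following
property. For every $M\ge L$, there are $M$ lists of $\ell$ code positions
such that each list contains the least significant message position, and
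any $\beta M$ or more of the lists cover all but at most $\delta h$
positions.
\end{lemma}
\begin{proof}
Choose the other $\ell-1$ entries of every list independently and
uniformly. The probability of failure is at most
$2^M2^L(1-\delta/4)^{(\ell-1)\beta M}$. This is less than $1$ if $\ell$ is
large in terms of $\beta$.
\end{proof}

Let $T=2^h$. The \emph{states} are the integers $s=0,\dots,T-1$, with binary
digits $s_0,\dots,s_{h-1}$. We compute three $h$-bit registers
\[
a_0(s)=\lfloor s/2\rfloor,\qquad a_1(s)=\lceil s/2\rceil,\qquad a_2(s)=s,
\]
and encode each by $C_h$. If $\pi\in\{0,1\}$ is the parity of $t$, the step
from $t$ to $t+1$ leaves $a_\pi$ unchanged and increases $a_{1-\pi}$ by one.

The digits of $a_0$ are shifted digits of $s$. We compute $a_1=a_0+s_0$ by
a chain of half adders, and regard the four bits of each half adder as a
further gate. All bits of this circuit are called \emph{wires}. There are
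$O(h)$ wires and gates. In a half adder, the incoming carry and either the
input digit or the output digit determine the other bits. By Lemma
\ref{code}, all wires can therefore be deduced from $s_0$ and all but
$\delta h$ bits of any one of the three codewords. For the codeword of
$a_2$, we do not need to know $s_0$ in advance.

We describe the linear constraints by listing their slack functions, in the
manner of Yannakakis \cite{yannakakis91}. For a finite list $F$ of
non-negative functions on the states, define
\[
\K(F)=\Big\{\x\in\R^F:\ \x\ge\0,\ \ \sum_f\alpha_fx_f=0\mbox{ whenever }
\sum_f\alpha_ff=0\Big\}.
\]
Every $\x\in\K(F)$ defines a linear functional $g\mapsto\x[g]$ on the span
of $F$, with $\x[f]=x_f$. Evaluation at a state is one such functional. We
write $g\preceq g'$ if $g'-g$ is a non-negative combination of members of
$F$. In that case $\x[g]\le\x[g']$.

Let $F_0$ contain, for each gate and each assignment of values to its wires
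and to $s_0$, the indicator of the states with these values. Then
$|F_0|=O(h)$. For a state $t$ and a wire $v$, let $d_v^t$ be the indicator
of the states at which $v$ differs from its value at $t$. Let $\chi_t$ be
the indicator of the states with the same parity as $t$.

\begin{lemma}\label{prop}
There is a number $\Gamma=2^{O(h)}$ with the following property. Let
$F\supseteq F_0$, $\x\in\K(F)$, and $\chi\in\{1,\chi_0,\chi_1\}$. If
$\x[\chi d_v^t]\le\theta$ on a set of wires from which all wires can be
deduced, then $\x[\chi d_v^t]\le\Gamma\theta$ on all wires.
\end{lemma}
\begin{proof}
Suppose that $v$ is deduced from the wires $v_1,\dots,v_j$ of a gate. The
function $\chi(d^t_{v_1}+\dots+d^t_{v_j}-d^t_v)$ is non-negative and depends
only on this gate and $s_0$. So it is a non-negative combination of members
of $F_0$. Each of the $O(h)$ deductions thus loses at most a constant factor.
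\end{proof}

A \emph{counter} consists of a list $F\supseteq F_0$ and functions $G>0$ and
$Z$ on the states, with $\chi_\pi G$ and $\chi_\pi Z$ in the span of $F$ for
$\pi=0,1$, such that:
\begin{itemize}
\item[(C1)] The set $P=\{\x\in\K(F):\x[G]=1\}$ is bounded, and
$z_s=Z(s)/G(s)$ is strictly increasing in $s$.
\item[(C2)] If $\x\in P$ and $\x[\chi_sd_v^s]=0$ for all wires $v$, then
$\x[\chi_sG]=G(s)\x[\chi_s]$ and $\x[\chi_sZ]=Z(s)\x[\chi_s]$.
\end{itemize}
The objective will be $\x[Z]$. We say that $\x\in P$ \emph{represents} $s$
if $\x[d_v^s]=0$ for all wires, $\x[1]=1/G(s)$, and $\x[Z]=z_s$. One such
point is $\x^{(s)}$, given by $\x^{(s)}[g]=g(s)/G(s)$.

\subsection{The ratchet}

Take $M\ge L$ lists from Lemma \ref{lists} with $\beta=1/10$, and let
$Q=2^{\ell(1/10)}$. This is an absolute constant. The ratchet has two
families of cells, indexed by $\pi\in\{0,1\}$, with one cell for each list.
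For each of the $Q$ bit patterns $\sigma$, let $g_\sigma(s)$ be the Hamming
distance between $\sigma$ and the pattern of $C_h(a_\pi(s))$ on the list.
The cell has its own $Q+1$ variables $u,y_\sigma\ge0$ and the $Q$ equations
\begin{equation}
y_\sigma-u=\x[g_\sigma]-\eta\,\x[\chi_\pi],
\label{cell}
\end{equation}
where $\eta>0$. These equations are solvable for every $\x\in P$. The
\emph{key} of the cell at state $s$ is the variable $y_\sigma$ with
$g_\sigma(s)=0$. If $t$ has parity $\pi$, the step from $t$ to $t+1$
preserves all keys of family $\pi$. It changes all keys of family $1-\pi$,
because every list contains the least significant message position.

\begin{lemma}\label{lock}
For sufficiently small $\eta$, the following holds for all $t\le T-2$. Let
$\pi$ be the parity of $t$, and let $\x\in P$ satisfy $\x[Z]\ge z_{t+1}$.
If at least $M/10$ of the keys of family $\pi$ at state $t$ vanish in a
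solution of (\ref{cell}), then $\x$ represents $t+1$.
\end{lemma}
\begin{proof}
Let $g$ be the sum of the functions $g_\sigma$ of the vanishing keys.
Suppose first that $\x[g]=0$. Then $\x[d_v^t]=0$ for all but $\delta h$
wires of the codeword of $a_\pi$, and $d_v^t=d_v^{t+1}$ for these wires.
For $s\in\{t,t+1\}$, the function $\chi_sd_v^s$ is identically zero when
$v$ is the parity wire. Lemma \ref{prop} therefore gives
$\x[\chi_sd_v^s]=0$ for all wires. By (C2),
\[
1=\alpha_t+\alpha_{t+1},\qquad \x[Z]=\alpha_tz_t+\alpha_{t+1}z_{t+1},
\qquad\mbox{where }\alpha_s=G(s)\x[\chi_s]\ge0 .
\]
Hence $\x[\chi_t]=0$, and $\x$ represents $t+1$.

On the polytope $\{\x\in P:\x[Z]\ge z_{t+1}\}$, the non-negative function
$\x[g]$ thus vanishes only where $\x[\chi_t]$ does. Comparing them at the
vertices gives $\x[\chi_t]\le C\,\x[g]$ on the whole polytope. One constant
$C>0$ serves for the finitely many choices of $t$ and $g$. Take
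$\eta\le1/(2CM)$. Since the keys vanish and $u\ge0$, equation (\ref{cell})
gives $\x[g]\le M\eta\,\x[\chi_t]\le\x[g]/2$. So $\x[g]=0$.
\end{proof}

A \emph{ballast} is a system $\bH\w=\bH'\x$, $\w\ge\0$, in new variables
$\w$, which is solvable for every $\x\in P$ and in which $\bH$ has full row
rank. A \emph{carrier} of $\x$ is a set of indexes of linearly independent
columns of $\bH$ that contains the support of a solution. The ballast has
\emph{weight} $k_0$ and \emph{error} $\Delta$ if the following holds.
Whenever $\x$ represents a state $t\le T-2$, $\x'\in P$, and $I,I'$ are
carriers of $\x,\x'$, we have
\begin{equation}
\begin{array}{ll}
|I'\setminus I|\ge k_0-\Delta & \mbox{if }\x'[Z]\ge z_{t+1},\\[2pt]
|I'\setminus I|\le k_0 & \mbox{if $\x'$ represents $t+1$.}
\end{array}
\label{ballast}
\end{equation}

Consider the problem of maximizing $\x[Z]$ subject to $\x\in P$, the
ratchet, and the ballast. We describe $P$ by independent equations, so the
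constraint matrix has full row rank. The ballast part of any feasible basis
is a carrier. We say that a basis represents a state if its $\x$ does.

\begin{lemma}\label{ratchet}
Suppose that $|F|\le M/10$, $\Delta\le M/10$, and
\begin{equation}
k_0+1.2M\le k\le k_0+1.3M .
\label{window}
\end{equation}
After a small perturbation of the right-hand side, the problem is
non-degenerate and has a feasible basis from which Algorithm \ref{alg}
takes at least $T-2$ iterations.
\end{lemma}
\begin{proof}
Replace the lower bound of the $i$th variable by $-\xi^i$. After a
translation, this is the usual perturbation of the right-hand side. For
small $\xi>0$, the new problem is non-degenerate and has an optimal
solution. Its feasible bases are feasible for the original problem, and
strict inequalities between their original objective values are preserved.
The value of a basis and the state that it represents will always refer to
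the original problem.

\emph{Step 1: the bases of the cells.} The columns of a cell are supported
on its $Q$ rows, so each cell has at least one non-basic variable.
Similarly, the ballast has at most as many basic variables as rows. At most
$|F|$ counter variables are basic. Counting the rows shows that each family
has at most $M+|F|$ non-basic variables.

Suppose that a basis represents $t$, of parity $\pi$. In a cell of family
$\pi$ with key $y$, we have $u=y+\eta\,\x[1]>0$, and
$y_\sigma=y+\x[g_\sigma]>0$ for the other patterns. So the key is the only
non-basic variable of this cell. In family $1-\pi$, all $y_\sigma$ other
than the key are also positive.

\emph{Step 2: the next state is within reach.} Let $t\le T-2$ have parity
$\pi$. Put $\x=(1-\theta)\x^{(t+1)}+\theta\x^{(t)}$ with
$\theta=\xi G(t)/\eta$, so that $\eta\,\x[\chi_\pi]=\xi$. In each cell of
family $\pi$, set the key $y$ to its perturbed lower bound. Then
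$u=y+\xi\ge0$, and the other variables $y_\sigma=y+\x[g_\sigma]$ are
positive. The remaining cells and the ballast are solvable.

Thus the face of the perturbed problem on which these keys are at their
bounds contains a point with $\x[Z]\ge z_{t+1}-O(\xi)$. Let $B^*_{t+1}$ be
the basis of an optimal vertex of this face. All these keys are non-basic
in $B^*_{t+1}$. There are finitely many bases, so its value is at least
$z_{t+1}$ when $\xi$ is small. By Lemma \ref{lock}, it represents $t+1$.

Let $B$ represent $t$. By Step 1, $B^*_{t+1}\setminus B$ has no variable of
family $\pi$ and at most $M+|F|$ variables of family $1-\pi$. It has at most
$|F|$ counter variables and at most $k_0$ ballast variables. Hence
$|B^*_{t+1}\setminus B|\le k_0+1.2M\le k$.

\emph{Step 3: no state is skipped.} Start the algorithm at $B_1^*$. We show
that the following statement passes from $t$ to $t+1$ in one iteration, for
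$1\le t\le T-2$.
\begin{quote}
The current basis $B$ represents $t$. If $\pi$ is the parity of $t$, at
least $0.6M$ keys of family $1-\pi$ at state $t$ are non-basic.
\end{quote}
It holds for $B_1^*$. Let $B'$ be the next iterate. By Step 2, its value is
at least $z_{t+1}$, so at least $k_0-0.1M$ ballast variables enter. By
Lemma \ref{lock} applied to $t-1$, fewer than $0.1M$ of the keys of family
$1-\pi$ at state $t$ vanish at $B'$. Hence more than $0.5M$ of them enter.
If $B'$ did not represent $t+1$, Lemma \ref{lock} and Step 1 would show
that more than $0.9M$ keys of family $\pi$ enter as well. The total would
exceed $k_0+1.3M\ge k$. Therefore $B'$ represents $t+1$.

In a cell of family $1-\pi$, the key at state $t+1$ is basic in $B$, and
it is the only non-basic variable in $B'$. So at least one variable enters
in each of these $M$ cells. At most $k-M-(k_0-0.1M)\le0.4M$ entering
variables are left for family $\pi$. At least $0.6M$ of its keys stay
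non-basic, as required.
\end{proof}

\begin{remark}\label{size}
The counter and the ratchet together have $O(M)$ variables and equations,
with an absolute implied constant. If the counter, its values $G(s)$ and
$Z(s)$, and the ballast have rational data of polynomial length, Cramer's
rule shows that $\eta$ and $\xi$ can be chosen of polynomial length too.
\end{remark}

\subsection{Problems with data of polynomial length}

\begin{theorem}\label{poly}
For every $\epsilon>0$, there is a $c>0$ with the following property. For
all large $n$ and all $1\le k\le(1/6-\epsilon)n$, there is a non-degenerate
problem with $n$ variables and rational data of length polynomial in $n$ on
which Algorithm \ref{alg} takes at least $2^{c\max\{k,\,n/k\}}$ iterations.
\end{theorem}
\begin{proof}
For $k\le\sqrt n$, use Lemma \ref{small} and Remark \ref{pad}. Suppose that
$k>\sqrt n$. Fix a small $\beta>0$, and take $L$ lists of length
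$\ell=\ell(\beta)$ from Lemma \ref{lists}. Let $F$ consist of $F_0$ and the
$L2^\ell$ indicators of the patterns of $C_h(s)$ on these lists. Put $G=1$
and $Z(s)=s=\sum_i2^is_i$. Every member of $F$ belongs to a sublist with sum
$1$, so (C1) holds. Condition (C2) holds because $Z$ is linear in the
wires. Since $F$ consists of $0/1$ functions, $P$ can be described by
equations of polynomial length.

For every list and each of the $2^\ell$ subsets of its entries, let
$\phi(s)\in\{0,1\}$ be the sum modulo $2$ of the corresponding bits of
$C_h(s)$. The ballast contains $R$ copies of the cell
\[
w_0-w_2=\x[\phi-\theta],\qquad w_1-w_2=\x[1-\phi-\theta],
\]
where $\theta=1/(2^{\ell}T\Gamma)$ and $\Gamma$ is taken to be an integer.
If $\x$ represents $t$, the two variables other than $w_{\phi(t)}$ are
positive, so they form the only carrier of the cell. Two different patterns
on a list differ in exactly half of their subset sums. Every pattern
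changes from $t$ to $t+1$. Hence the second inequality of (\ref{ballast})
holds with $k_0=RL2^{\ell-1}$. The ballast has $6k_0$ variables.

Now let $\x'[Z]\ge t+1$. Call a list quiet if $\x'$ assigns at most
$\theta$ to every pattern other than its pattern at $t$. If at least
$\beta L$ lists were quiet, Lemmas \ref{lists} and \ref{prop} would give
$\x'[d_v^t]\le\Gamma2^\ell\theta=1/T$ for every wire. This would imply
$\x'[Z]\le t+(T-1)/T$, a contradiction. For a list that is not quiet, take
a wrong pattern to which $\x'$ assigns more than $\theta$. In half of the
cells of this list, its subset sum differs from $\phi(t)$, and then
$w_{\phi(t)}>0$. So the error is at most $\Delta=\beta k_0$.

Let $M=10\lceil\beta k\rceil$, and let $h$ be the largest power of two with
$|F|\le M/10$. Then $h=\Omega(k)$, with a constant depending on $\beta$.
Since $L2^{\ell-1}\le M/10$, we can choose $R$ so that (\ref{window})
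holds. Then $\Delta\le M/10$, and Lemma \ref{ratchet} gives $2^h-2$
iterations. By Remark \ref{size}, the data have polynomial length and there
are at most $6k+O(\beta k)$ variables, with an absolute implied constant.
This is at most $n$ if $\beta$ is small in terms of $\epsilon$.
\end{proof}

\subsection{Problems near the threshold}

In the last proof, the variables $w_2$ are basic at every state, so a third
of the ballast is wasted. To reach $\kappa$, every variable must be basic
about $m/n$ of the time. We achieve this with the counter
\[
G(s)=\Lambda^{-s},\qquad Z(s)=1,\qquad z_s=\Lambda^s,
\]
where $\Lambda\ge4h$ is a large integer. The point $\x^{(s)}$ now has scale
$\Lambda^s$. In a mixture of such points whose value is at least $z_{t+1}$,
state $t$ therefore makes a negligible contribution. The next lemma
enforces a version of this fact with only $O(h^2)$ variables.

A \emph{literal} is the indicator that a given wire has a given value. We
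write $d_i^t$ for $d_v^t$ when $v$ is the digit $s_i$.

\begin{lemma}\label{cut}
There is a list $F_1\supseteq F_0$ of $O(h^2)$ non-negative rational-valued
functions for which $G\succeq0$ and, for every state $t$,
\begin{equation}
1-\frac h\Lambda\ \preceq\ \sum_{i=0}^{h-1}d_i^t+\Lambda^tG .
\label{deep}
\end{equation}
Moreover, (C2) holds for every $F\supseteq F_1$.
\end{lemma}
\begin{proof}
Let $G_i(s)=\Lambda^{-(s\bmod2^i)}$, so that $G_0=1$ and $G_h=G$. For
$i<h$, $\pi\in\{0,1\}$, and both literals $\lambda$ of $s_i$, include
$\chi_\pi\lambda G_i$ and $\chi_\pi\lambda(1-G_i)$. Then $\chi_\pi G\succeq0$.
Also, $\x[\chi_\pi\lambda]=0$ implies $\x[\chi_\pi\lambda G_i]=0$. Under the
hypothesis of (C2), this gives
$\x[\chi_sG_{i+1}]=\Lambda^{-2^is_i}\x[\chi_sG_i]$ for every $i$, which
proves (C2).

For (\ref{deep}), we use a hyperbolic version of the folding in
\cite{bn01,kp11}. Let $\varphi(z)=\Lambda^z+\Lambda^{-z}$ and
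$\psi(z)=\max\{\Lambda^z-\Lambda^{-z},0\}$. For all real $a,b,c$,
\[
\varphi(a-b)-\varphi(|a-c|-|b-c|)=\psi(a-c)\psi(c-b)+\psi(c-a)\psi(b-c).
\]
Let $a\in\mathbb Z+\frac12$ and $b\in\mathbb Z$ lie in $[0,2^h]$. Apply
$z\mapsto|z-c|$ to both numbers for $c=2^{h-1},\dots,2,1$ in turn. At the
end, $a$ has become $\frac12$ and $b$ has become $0$ or $1$. Summing the
identity shows that $\varphi(a-b)-\varphi(\frac12)$ is a non-negative
combination of $2h$ non-negative rational-valued functions of $b$. These
functions, which we call $f_1,\dots,f_{2h}$, do not depend on $a$.

Fix $i<h$ and put $S=\lfloor s/2^{i+1}\rfloor$. For both literals $\lambda$
of $s_i$, include
\[
\lambda\Lambda^{-S},\qquad\lambda\Lambda^{-2S},\qquad
\lambda\Lambda^{-S}f_j(S+1)\quad(1\le j\le2h).
\]
This completes $F_1$. Given $t$, let
$Y_i(s)=\Lambda^{\lfloor t/2^i\rfloor-\lfloor s/2^i\rfloor}$, and write
$Y=Y_{i+1}$ and $d=d_i^t$. For $e\in\{-1,0\}$ and
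$a=\lfloor t/2^{i+1}\rfloor-e+\frac12$, direct expansion gives
\[
\Lambda^e+\Lambda^{-e-1}Y^2-Y=
\Lambda^{-1/2}\,Y\big(\varphi(a-S-1)-\varphi(\tfrac12)\big)+Y/\Lambda .
\]
The right side times either literal of $s_i$ is $\succeq0$. Using $e=-1$
with $1-d$ and $e=0$ with $d$, we obtain
\[
(1-d)Y\preceq(1-d)(1/\Lambda+Y^2),\qquad dY\preceq d(1+Y^2/\Lambda).
\]
We have $Y_i=(1-d)Y^2+\Lambda^{\pm1}dY^2$, where the sign depends only on
$t$. Therefore $Y_{i+1}\preceq1/\Lambda+d_i^t+Y_i$. Summing over $i$ gives
(\ref{deep}), because $Y_h=1$ and $Y_0=\Lambda^tG$.
\end{proof}

We amplify (\ref{deep}) by multiplying it by literals, as in \cite{sa90}.
Fix a small $\beta>0$. Choose an integer $p\ge2$ so large that
$\gamma=p\delta/4$ satisfies $\ln(1+\gamma)/\gamma\le\beta$. A \emph{term} is
an ordered $p$-tuple of literals of the codeword $C_h(s)$, with repetitions
allowed. As a function, it is the product of its literals. There are
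$\nu=(2L)^p$ terms, of which $L^p$ are true at any given state. The $2^p$
terms on a fixed tuple of positions sum to $1$.

Let $F$ contain $F_1$ and all products of a member of $F_1$ with $p-1$
literals of this codeword. For each function $f$ obtained so far, also
include $CG-f$, where $C$ is an integer large enough to make these
functions non-negative. This makes $P$ bounded. So we have a counter with
$|F|=O(h^{p+1})$, where the constant depends on $p$, and every term is
$\succeq0$. When $\x[1]>0$, write $\bar\x=\x/\x[1]$. If $\x$ represents $t$,
then $\bar\x[\tau]=\tau(t)$ for every term $\tau$. Indeed, a term is
$\preceq$ each of its literals, so the false terms have value zero.

\begin{lemma}\label{many}
Let $\x\in P$ satisfy $\x[1]\ge\Lambda^{t+1}$, and let $\theta\ge4/\Lambda$.
If $i$ terms that are true at $t$ have $\bar\x[\tau]\ge\theta$, then at
least $\gamma i$ terms that are false at $t$ have
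$\bar\x[\tau]\ge\theta/(4h\Gamma)$.
\end{lemma}
\begin{proof}
Take one of the $i$ true terms, delete its $j$th literal, and call the
remaining product $\tau'$. Then $\bar\x[\tau']\ge\theta$, and
\[
\Lambda^t\,\bar\x[\tau'G]\le\Lambda^t\,\bar\x[G]\le1/\Lambda\le\bar\x[\tau']/4 .
\]
The functional $f\mapsto\bar\x[\tau'f]$ belongs to $\K(F_1)$. Applying it
to (\ref{deep}) and using $\Lambda\ge4h$, we get
$\sum_{l<h}\bar\x[\tau'd_l^t]\ge\theta/2$. So one summand is at least
$\theta/(2h)$. By Lemmas \ref{code} and \ref{prop}, more than $\delta h$
wires $v$ of the codeword satisfy $\bar\x[\tau'd_v^t]>\theta/(4h\Gamma)$.

Inserting such a literal $d_v^t$ in place $j$ gives a term with exactly one
false literal. This term determines $j$ and $\tau'$, so it arises from at
most $L$ true terms. We obtain at least $ip\delta h/L=\gamma i$ distinct
terms.
\end{proof}

The ballast will be designed so that one term dominates the right-hand side
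of each cell and dictates almost its entire basis. Lemma \ref{many} makes
it unlikely that the same term dominates before and after a good move.

\begin{lemma}\label{hash}
Let $q=\lceil1/\beta\rceil$, let $r$ be even with $2\le r<q$, and put
$\mu=r(q-r)/q$. For all large $h$, one can choose $\Lambda$ so that the
following holds. For every $R\ge\nu^2$, there is a ballast with integer
data, $R(r+1)$ equations, and $Rq$ variables, which has weight
$k_0=R(\mu+4\beta q)$ and error $\Delta=9\beta qR$.
\end{lemma}
\begin{proof}
Let $\bH_0$ be the matrix with columns $(1,j,\dots,j^r)$ for $j=1,\dots,q$.
A \emph{window} is a set $V$ of $r$ cyclically consecutive indexes. Since
$r$ is even, $\prod_{i\in V}(j-i)$ has the same nonzero sign at all
indexes $j\notin V$. The columns indexed by $V$ are independent. Hence
$\w=\1_V$ is the only non-negative solution of $\bH_0\w=\bH_0\1_V$. The
first row of $\bH_0$ bounds $\w$. By compactness, there is a constant
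$C_0=C_0(q)$ such that
\begin{equation}
\w\ge\0,\quad \bH_0\w=\bH_0(\1_V+\bu),\quad\|\bu\|_\infty\le1/C_0
\quad\Longrightarrow\quad w_j>0\mbox{ for all }j\in V.
\label{facet}
\end{equation}

Choose an integer $W\ge\max\{C_0\nu,\,4h\Gamma,\,2^p\}$, and put
$K=\lceil2\nu/\beta\rceil$ and $\Lambda=W^{K+1}$. The ballast consists of
$R$ independent random cells. In each cell, every term $\tau$ receives a
uniform priority $U_\tau\in\{1,\dots,K\}$ and a uniform window $V_\tau$,
all independently. The equations of the cell are
\[
\bH_0\w=\sum_\tau W^{U_\tau}\,\x[\tau]\ \bH_0\1_{V_\tau}.
\]
They have a non-negative solution for every $\x\in P$.

\emph{Winners.} For $\x\in P$ with $\x[1]>0$, define the \emph{level} of a
term by
\[
e_\tau=\big\lfloor\log_W\max\{\bar\x[\tau],1/\Lambda\}\big\rfloor
\in\{-K-1,\dots,0\}.
\]
Its \emph{score} in a cell is $e_\tau+U_\tau$. A term \emph{wins} for $\x$
if its score exceeds all other scores by at least $2$. Some term has
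$\bar\x[\tau]\ge2^{-p}$, so the top score is non-negative. A winner
therefore has level at least $-K$, and it satisfies
$\bar\x[\tau]\ge W^{e_\tau}\ge4/\Lambda$. Its coefficient
$W^{U_\tau}\x[\tau]$ is at least $W$ times any other coefficient. By
(\ref{facet}), every carrier of the cell consists of $V_\tau$ and at most
one more index.

Fix $\x$. Given the other priorities, at most two values of $U_\tau$ make
the score of $\tau$ exceed the best other score by $0$ or $1$. So the
probability that there is no winner is at most $2\nu/K\le\beta$. This is
the isolation argument of \cite{mvv87}.

\emph{The winner usually changes.} Let $\x$ represent $t$, and let
$\x'\in P$ satisfy $\x'[1]\ge\Lambda^{t+1}$. Only a term that is true at
$t$ can win for $\x$. Order these terms as $\tau_1,\tau_2,\dots$ by
non-increasing value of $\bar\x'[\tau]$. If $\tau_i$ can win for $\x'$,
then $\bar\x'[\tau_i]\ge4/\Lambda$. Lemma \ref{many} then gives a fixed set
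of at least $\gamma i$ false terms whose levels for $\x'$ are at least that
of $\tau_i$ minus one. To win for both points, $\tau_i$ must have a
strictly higher priority than all these false terms and all other true
terms. By symmetry, the probability of a common winner is at most
\[
\sum_{i=1}^{L^p}\frac1{L^p+\gamma i}\le\int_0^1\frac{dy}{1+\gamma y}
=\frac{\ln(1+\gamma)}{\gamma}\le\beta .
\]

\emph{Counting the entering variables.} If $\tau$ wins for $\x$ and $\tau'$
wins for $\x'$, put $X=X'=|V_{\tau'}\setminus V_\tau|$. If either point has
no winner, put $X=0$ and $X'=r$. For any carriers $I,I'$ of the two points,
the cell contributes at least $X-1$ and at most $X'+1$ to
$|I'\setminus I|$. Two independent windows satisfy
$\mathbb E|V'\setminus V|=\mu$, and the windows are independent of the
priorities. Hence
\[
\mathbb EX\ge(1-3\beta)\mu\ge\mu-3\beta q,\qquad
\mathbb EX'\le\mu+2\beta q .
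\]
The random variables $X$ and $X'$ lie in $[0,q]$, and they depend on
$\x,\x'$ only through $t$ and the levels of $\x'$. There are at most
$T(K+2)^\nu$ such choices. By Hoeffding's inequality, the probability that
for some choice the average of $X$ or $X'$ over the cells differs from its
mean by more than $\beta q$ is at most
\[
4T(K+2)^\nu\exp(-2\beta^2R).
\]
This is less than $1$ for $R\ge\nu^2$ and large $h$. Fix an outcome with no
such deviation. Since $\beta q\ge1$, we always have
$R(\mu-5\beta q)\le|I'\setminus I|\le R(\mu+4\beta q)$, which gives
(\ref{ballast}).
\end{proof}

We can now show that the threshold in Theorem \ref{upper} is sharp.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1/2]$, there is a $c>0$ with the following
property. Let $n$ be large, let $\epsilon n\le m\le(1-\epsilon)n$, and let
\[
1\le k\le(1-\epsilon)\,\frac{m(n-m)}{n}.
\]
Then there is a non-degenerate problem (\ref{LP}) with rational data, $m$
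equations, and $n$ variables, together with a feasible basis from which
Algorithm \ref{alg} takes at least $2^{n^c}$ iterations.
\end{theorem}
\begin{proof}
If $k\le\sqrt n$, use Lemma \ref{small} with
$h=\lfloor\epsilon n/(3k)\rfloor$ and Remark \ref{pad}. Suppose that
$k>\sqrt n$. Put $\rho=m/n$ and $n'=k/(\rho(1-\rho))$. Then
$n'\le(1-\epsilon)n$ and $n'\le2k/\epsilon$.

Let $\beta$ be small in terms of $\epsilon$. This fixes $p$ and $q$. Choose
an even $r$ with $|r-\rho q|\le1$. Then $2\le r<q$ and
$\mu/q\ge\rho(1-\rho)-\beta$. Put
\[
M=10\lceil9\beta n'\rceil,\qquad
R=\Big\lfloor\frac{k-1.2M}{\mu+4\beta q}\Big\rfloor ,
\]
and let $h$ be the largest power of two not exceeding $k^{1/(3p)}$. Both $M$
and $R$ are $\Omega(k)$, while $\nu^2$ and $|F|$ are $O(k^{2/3})$, with
constants depending on $\epsilon$. For large $n$, we therefore have
$R\ge\nu^2$, $M\ge L$, and $|F|\le M/10$. The ballast of Lemma \ref{hash}
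satisfies (\ref{window}) by the choice of $R$. Since $qR\le n'$, its error
is at most $M/10$. Lemma \ref{ratchet} gives at least $2^h-2$ iterations,
where $h\ge n^{1/(6p)}/2$.

It remains to check the size. By Remark \ref{size}, the numbers of
equations and of non-basic variables are at most
\begin{align*}
R(r+1)+O(M)&\le\rho n'+O(\beta n),\\
R(q-r-1)+O(M)&\le(1-\rho)n'+O(\beta n),
\end{align*}
with absolute implied constants. We have $\rho n'\le m-\epsilon^2n$ and
$(1-\rho)n'\le n-m-\epsilon^2n$. So the two numbers are at most $m$ and
$n-m$ when $\beta$ is small. Remark \ref{pad} completes the proof.
\end{proof}

\begin{corollary}
Fix $\alpha>0$ and let $k=\lfloor\alpha n\rfloor$. The iteration number of
Algorithm \ref{alg} is bounded by a polynomial in $n$ on all non-degenerate
problems with $n$ variables if and only if $\alpha\ge1/4$.
\end{corollary}
\begin{proof}
If $\alpha\ge1/4$, then $k+1\ge n/4\ge\kappa$, and Theorem \ref{upper}
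applies. Otherwise, apply Theorem \ref{main} with $m=\lfloor n/2\rfloor$.
\end{proof}

\begin{remark}
The problems of Theorem \ref{main} involve numbers such as $\Lambda^{T}$,
whose length is exponential in $h$. The theorem excludes polynomial bounds
in $m$ and $n$, which is what a strongly polynomial method would need. It
does not exclude bounds that are polynomial in the length of the data.
Theorem \ref{poly} excludes those for $k\le(1/6-\epsilon)n$.
\end{remark}

\section{Conclusion}

In this paper, we determined how many entering variables the greatest
improvement rule needs for a polynomial iteration bound. When $m$ and $n-m$
are comparable, the threshold is $m(n-m)/n$, the same value as for
constant-weight codes. Thus the best double pivot does not give a
polynomial bound, and neither does the best simultaneous pivot on any fixed
fraction of the variables below one quarter. Two questions remain open. The
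first is whether $2^{\Omega(n)}$ iterations are possible all the way up to
the threshold. The second is where the threshold lies between $n/6$ and
$n/4$ when the data have polynomial length.

\end{document}
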